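# A Short Proof of the Relation Between the LP Bounds for the Shared Multicast Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Ivanova and Haugland formulated the Shared Multicast Tree problem both by broadcast trees and by network flows. They showed that the flow model has an LP bound at least as large as that of the broadcast tree model, and that this remains true when both models are strengthened by their valid inequalities. We give one short proof of the two statements. A flow solution is turned into fractional orientations with common in-degrees at the non-destination nodes, and the variables are then decreased as far as possible. Each constraint that remains to be verified follows from a perturbation on a single edge. We also show that the common in-degrees account for the whole difference between the bounds, and that the ratio between the bounds is unbounded on instances with ten nodes in the plane.

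**Keywords** Wireless communication, multicast tree, Steiner tree, LP bound, fractional orientation

## 1 Introduction

When a group of wireless devices exchange messages, routing is simplest if all messages travel along the same tree. The energy spent at a device then depends on where the message originates, since the device has to reach only those neighbours that lie farther from the source in the tree. The Shared Multicast Tree (SMT) problem asks for a tree that minimizes the energy, summed over all sources.

### 1.1 Related problems

SMT has the same feasible solutions as the Minimum Steiner Tree problem, and it becomes the Shared Broadcast Tree (SBT) problem when every device belongs to the group. Ivanova and Haugland (2019) derive an integer programming (IP) model from each of these connections. Model $\mathcal X_1$ comes from SBT, and keeps one orientation of the tree for each source. Model $\mathcal F_1$ comes from the Steiner tree problem, and sends flow from one fixed root. Valid inequalities extend the models to $\mathcal X_2$ and $\mathcal F_2$. The main theoretical result of that work (Propositions 3 and 4; we use the numbering of the manuscript) is that the optimal values of the continuous relaxations satisfy

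$$z(\mathrm{LP}(\mathcal F_m))\ \ge\ z(\mathrm{LP}(\mathcal X_m)),\qquad m=1,2,$$

in every instance.

### 1.2 Contributions

The original proof treats the two values of $m$ separately, and uses five lemmas to bring an optimal flow solution into a normal form before translating it. Opposite flows are cancelled, and arc capacities are reduced towards the largest flow they carry. For $m=2$, this takes an auxiliary digraph of slack arcs, an induction that removes its cycles, and a second iteration that reduces capacities along its paths.

We translate first and reduce afterwards. The only extra information kept from the flows is that a non-destination node has the same in-degree for all sources. Under this condition, a violated constraint points to one edge on which the solution can be decreased. The proof needs no normal form for the flows, no auxiliary digraph and no induction. It covers both values of $m$ at once, and it relies on no outside result.

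Two short supplements, not needed for this proof, describe the difference between the bounds. Adding the in-degree condition to $\mathrm{LP}(\mathcal X_m)$ gives exactly the bound of $\mathrm{LP}(\mathcal F_m)$. Moreover, an explicit family of instances shows that the inequality can be strict by an arbitrarily large factor. Ivanova and Haugland established strictness by computation.

### 1.3 Scope and structure of the paper

The models $\mathcal X_3$ and $\mathcal F_3$ of Ivanova and Haugland, whose variables have four node indices, are not treated here. Section 2 reviews earlier work. Sections 3 and 4 state the problem and the models, Section 5 contains the proofs, and Section 6 concludes.

## 2 Literature Overview

Papadimitriou and Georgiadis (2006) introduced SBT, and Yuan and Haugland (2012) gave an IP model for it, which Ivanova (2016) extended to SMT. The flow models build on a Steiner tree formulation studied by Polzin and Daneshmand (2001), and the valid inequalities include the flow-balance constraints of Koch and Martin (1998). The only earlier proof of the above comparison known to us is that of Ivanova and Haugland (2019).

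Several ingredients of our proof come from work on Steiner trees. Moving the root by reversing a flow is the standard way to see that the bidirected relaxation does not depend on its root, a result of Goemans and Myung (1993, Theorem 9). Ivanova and Haugland use this transformation as well. A relaxation with one orientation for each terminal, linked by common node balances, is due to Chakrabarty et al. (2011). Vicari (2020, Theorems 2.2 and 2.6) translates between a version of it and the flow relaxation, with and without flow-balance constraints. Our Lemma 1 and Proposition 2 adapt these translations to SMT.

The closest predecessor of our Lemma 2 is the result of Goemans and Myung (1993, Theorem 6) that subtour inequalities on sets of Steiner nodes leave the bidirected bound unchanged; see also Vicari (2020, Section 2.6). Lemma 2 concerns sets of two nodes, but it has to respect the flow-balance and power constraints, which are absent from that result.

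## 3 The Shared Multicast Tree Problem

### 3.1 Assumptions and notation

An instance consists of a complete graph $G=(V,E)$, a nonempty set $D\subseteq V$ of *destinations*, and costs $p_{ij}=p_{ji}>0$. The arc set $A$ contains both directions of each edge. We write $V_i=V\setminus\{i\}$ and

$$W_{ij}=\{k\in V_i: p_{ik}\ge p_{ij}\}.$$

Equal costs are allowed. The *in-degree* and *out-degree* of node $i$ in a vector $w\in\mathbb R^A$ are

$$\mathrm{in}_i(w)=\sum_{j\in V_i}w_{ji},\qquad \mathrm{out}_i(w)=\sum_{j\in V_i}w_{ij}.$$

The symbol $[i=s]$ equals 1 if $i=s$, and 0 otherwise. Vectors are compared componentwise. A point $u$ of a set $P$ is *minimal* if no other $v\in P$ satisfies $v\le u$.

For a model $\mathcal M$ with binary variables, $\mathrm{LP}(\mathcal M)$ is obtained by letting all variables range over $[0,1]$. Its optimal value is $z(\mathrm{LP}(\mathcal M))$.

### 3.2 Problem definition

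Let $T$ be a tree in $G$ that contains $D$, and for $s\in D$, let $T^s$ be $T$ with its edges directed away from $s$. In $T^s$, each node pays the cost of its most expensive leaving arc, or nothing if it has none. SMT is the problem of choosing $T$ so that the sum of these payments, over all nodes and all $s\in D$, is smallest.

## 4 IP Formulations

The following four models are those of Ivanova and Haugland (2019). Each has binary variables $\pi^s_{ij}$, for $s\in D$ and $(i,j)\in A$, which mark the arc that node $i$ pays for in $T^s$. Each minimizes

$$\sum_{(i,j)\in A}p_{ij}\sum_{s\in D}\pi^s_{ij}.$$

### 4.1 Broadcast tree models [$\mathcal X_1$, $\mathcal X_2$]

Binary vectors $y$ over $E$ and $X^s$ over $A$ represent $T$ and $T^s$. Model $\mathcal X_1$ imposes, for all $s\in D$,

$$
\begin{align}
\mathrm{in}_i(X^s)&=1 && i\in D\setminus\{s\}, \tag{1a}\\
\mathrm{in}_i(X^s)&\le 1 && i\in V\setminus D, \tag{1b}\\
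X^s_{ij}&\le \mathrm{in}_i(X^s)-X^s_{ji} && i\in V\setminus D,\ j\in V_i, \tag{1c}\\
X^s_{ij}+X^s_{ji}&=y_{ij} && \{i,j\}\in E, \tag{1d}\\
X^s_{is}&=0 && i\in V_s, \tag{1e}\\
X^s_{ij}&\le \sum_{k\in W_{ij}}\pi^s_{ik} && (i,j)\in A. \tag{1f}
\end{align}
$$

Model $\mathcal X_2$ adds, for all $s\in D$,

$$
\begin{align}
\mathrm{in}_i(X^s)&\le \mathrm{out}_i(X^s) && i\in V\setminus D, \tag{1g}\\
\sum_{j\in V_s}\pi^s_{sj}&=1, \tag{1h}\\
\sum_{j\in V_i\setminus\{s\}}\pi^s_{ij}&=\mathrm{in}_i(X^s) && i\in V\setminus D. \tag{1i}
\end{align}
$$

### 4.2 Network flow models [$\mathcal F_1$, $\mathcal F_2$]

Fix a root $s_0\in D$, and let $D_0=D\setminus\{s_0\}$. Binary vectors $g$ and $F^s$ $(s\in D_0)$ over $A$ represent $T^{s_0}$ and its path from $s_0$ to $s$. With the convention $F^{s_0}=0$, model $\mathcal F_1$ imposes

$$
\begin{align}
F^s_{ij}&\le g_{ij} && s\in D_0,\ (i,j)\in A, \tag{2a}\\
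\mathrm{in}_i(F^s)-\mathrm{out}_i(F^s)&=[i=s] && s\in D_0,\ i\in V_{s_0}, \tag{2b}\\
\mathrm{in}_i(g)&\le 1 && i\in V\setminus D, \tag{2c}\\
F^s_{si}&=0 && s\in D_0,\ i\in V_s, \tag{2d}\\
F^s_{is}&=g_{is} && s\in D_0,\ i\in V_s, \tag{2e}\\
g_{is_0}&=0 && i\in V_{s_0}, \tag{2f}\\
g_{ij}-F^s_{ij}+F^s_{ji}&\le \sum_{k\in W_{ij}}\pi^s_{ik} && s\in D,\ (i,j)\in A. \tag{2g}
\end{align}
$$

Model $\mathcal F_2$ adds (1h) and

$$
\begin{align}
\mathrm{in}_i(g)&\le \mathrm{out}_i(g) && i\in V\setminus D, \tag{2h}\\
\sum_{j\in V_i\setminus\{s\}}\pi^s_{ij}&=\mathrm{in}_i(g) && s\in D,\ i\in V\setminus D. \tag{2i}
\end{align}
$$

## 5 Relations Between the Models

### 5.1 Comparing $\mathcal X_m$ and $\mathcal F_m$

Fix $m\in\{1,2\}$. The proof is built on the following condition:

$$\text{for each } i\in V\setminus D,\quad \mathrm{in}_i(X^s)\text{ has the same value } d_i \text{ for all } s\in D. \tag{3}$$

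Under (1d) and (3), the out-degree $\mathrm{out}_i(X^s)=\sum_{j\in V_i}y_{ij}-d_i$ of a non-destination is independent of $s$ as well.

Let $P_m$ be the polyhedron of nonnegative vectors $(X,y,\pi)$ obtained from $\mathrm{LP}(\mathcal X_m)$ by

- adding (3),
- dropping (1c) and the upper bounds on the variables, and
- replacing "$=$" by "$\ge$" in (1i), if $m=2$.

**Lemma 1** *If $(F,g,\pi)$ is feasible in $\mathrm{LP}(\mathcal F_m)$, then $(X,y,\pi)\in P_m$, where*

$$X^s_{ij}=g_{ij}-F^s_{ij}+F^s_{ji},\qquad y_{ij}=g_{ij}+g_{ji}.$$

*Proof* Equations (1d) hold by construction, and (1f) is (2g). Constraints (2a) give $X\ge0$, and (2d)–(2f) give (1e).

The net inflows of $F^s$ sum to zero over $V$, so by (2b) the net inflow at any node $i$ is $[i=s]-[i=s_0]$. Hence

$$\mathrm{in}_i(X^s)+[i=s]=\mathrm{in}_i(g)+[i=s_0]\qquad i\in V,\ s\in D.$$

The right hand side does not depend on $s$. For $i\in D$, the choice $s=i$ and (1e) show that it equals 1, which proves (1a). For $i\in V\setminus D$, we obtain (3) with $d_i=\mathrm{in}_i(g)$, and (1b) becomes (2c).

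If $m=2$, then (1h) belongs to both models, and (1i) becomes (2i). Finally, (1g) is (2h) when $s=s_0$, and neither side of (1g) depends on $s$. □

**Lemma 2** *Every minimal point $(X,y,\pi)$ of $P_m$ satisfies $y_{ij}\le d_i$ for all $i\in V\setminus D$ and $j\in V_i$.*

*Proof* Suppose that $y_{ij}>d_i$. Then

$$X^s_{ij}=y_{ij}-X^s_{ji}\ge y_{ij}-d_i>0\qquad\text{for all } s\in D.$$

In particular $j\notin D$, since otherwise $s=j$ would violate (1e).

To *lower* an arc is to subtract a small $\varepsilon>0$ from its value in every $X^s$, and from the $y$-value of its edge. Lowering an arc between two non-destinations preserves (1d) and (3), does not affect (1a), (1e) or (1h), and only adds slack to (1b), (1f) and the weakened (1i). Thus only nonnegativity and, if $m=2$, constraint (1g) at the tail of the arc can fail.

If $X^s_{ji}>0$ for all $s\in D$, lower both $(i,j)$ and $(j,i)$. At each of $i$ and $j$, the in-degree and the out-degree both drop by $\varepsilon$, so (1g) is preserved.

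Otherwise, $X^t_{ji}=0$ for some $t\in D$, and then $\mathrm{out}_i(X^t)\ge X^t_{ij}=y_{ij}>d_i$. So (1g) is strict at $i$ for $t$, and therefore for all $s\in D$. In this case, lower $(i,j)$ alone.

In both cases, a sufficiently small $\varepsilon$ gives a smaller point of $P_m$, which contradicts minimality. □

**Proposition 1** *Let $m\in\{1,2\}$. For every feasible solution $(F,g,\bar\pi)$ to $\mathrm{LP}(\mathcal F_m)$, there is a feasible solution $(X,y,\pi)$ to $\mathrm{LP}(\mathcal X_m)$ that satisfies (3) and $\pi\le\bar\pi$. In particular, $z(\mathrm{LP}(\mathcal F_m))\ge z(\mathrm{LP}(\mathcal X_m))$ in every instance.*

*Proof* Lemma 1 gives a point $(\bar X,\bar y,\bar\pi)\in P_m$. The points of $P_m$ that are less than or equal to it form a compact set. Let $(X,y,\pi)$ be one with the smallest sum of components. It is a minimal point of $P_m$, and we verify the constraints that were dropped or weakened.

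By (1d) and (3), constraint (1c) reads $y_{ij}\le d_i$, which is Lemma 2. With (1b), this also gives $y_{ij}\le1$ on every edge that has an end node outside $D$. If $i,j\in D$, then $y_{ij}=X^i_{ij}\le 1$ by (1d), (1e) and (1a). Since $X^s_{ij}\le y_{ij}$ and $\pi\le\bar\pi$, all variables lie in $[0,1]$.

It remains to show equality in (1i) when $m=2$. Suppose that the inequality is strict for some $i\in V\setminus D$ and $s\in D$, and let $K=\{k\in V_i\setminus\{s\}:\pi^s_{ik}>0\}$. Then $\sum_{k\in K}\pi^s_{ik}>d_i\ge0$, so we can choose $l\in K$ with $p_{il}$ smallest. If $\pi^s_{il}$ occurs in constraint (1f) for an arc $(i,j)$, then $K\subseteq W_{ij}$, and Lemma 2 gives

$$X^s_{ij}\le y_{ij}\le d_i<\sum_{k\in W_{ij}}\pi^s_{ik}.$$

As $i\notin D$, the variable $\pi^s_{il}$ does not occur in (1h). Every constraint of $P_m$ that contains it is therefore slack. It can be decreased, which contradicts minimality. □

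This completes the proof of Propositions 3 and 4 of Ivanova and Haugland (2019).

*Remark 1* The capacity reductions in the proof of their Lemma 6 keep $\pi$ fixed, although equation (2i) ties $\pi$ to the in-degrees. The last paragraph of the above proof supplies the adjustment of $\pi$ that a reduction of in-degrees requires.

### 5.2 The difference between the bounds

Condition (3) is all that the flow models contribute to the bound.

**Proposition 2** *For $m\in\{1,2\}$, the optimal value of $\mathrm{LP}(\mathcal X_m)$ with (3) added equals $z(\mathrm{LP}(\mathcal F_m))$.*

*Proof* One inequality follows from Proposition 1. For the other, let $(X,y,\pi)$ be feasible in $\mathrm{LP}(\mathcal X_m)$ and satisfy (3). Put $g=X^{s_0}$ and $F^s_{ij}=\max\{g_{ij}-X^s_{ij},0\}$, so that $0\le F^s\le g\le1$. By (1d), $g_{ij}-X^s_{ij}$ changes sign when the arc is reversed, and hence

$$F^s_{ij}-F^s_{ji}=g_{ij}-X^s_{ij}.$$

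This turns (1f) into (2g). It also shows that the net inflow of $F^s$ at $i$ is $\mathrm{in}_i(X^{s_0})-\mathrm{in}_i(X^s)$, so (2b) follows from (1a), (1e) and (3). The relations $X^s_{si}=y_{si}\ge g_{si}$ and $X^s_{is}=0$ give (2d) and (2e). Constraints (2c) and (2f) are (1b) and (1e) for $s_0$. If $m=2$, then (1h) is unchanged, (2h) is (1g) for $s_0$, and (2i) follows from (1i) and (3). Thus $(F,g,\pi)$ is feasible in $\mathrm{LP}(\mathcal F_m)$, at the same cost. □

Without (3), a fractional solution need not even connect the destinations.

**Proposition 3** *For every $M>0$, there is an instance with ten nodes in the plane, four destinations, and distinct costs equal to squared Euclidean distances, such that for every choice of $s_0$,*

$$z(\mathrm{LP}(\mathcal X_1))\le z(\mathrm{LP}(\mathcal X_2))\le16\qquad\text{and}\qquad z(\mathrm{LP}(\mathcal F_2))\ge z(\mathrm{LP}(\mathcal F_1))\ge M/25 .$$

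*Proof* Form two clusters, each with two destinations and three non-destinations. Place them so that all costs are distinct, at most 1 within a cluster, and at least $M$ between the clusters. Let $y_{ij}=1/3$ if $i$ and $j$ lie in the same cluster and are not both destinations, and let $y_{ij}=0$ otherwise.

For $s\in D$, orient the edges with positive $y$-value as follows. Each triangle of non-destinations becomes a directed cycle, the edges at $s$ leave $s$, and the edges at any other destination enter that destination. Let $X^s$ equal $1/3$ on the resulting arcs, and 0 elsewhere. A destination other than $s$ has in-degree 1. A non-destination has in-degree and out-degree $2/3$ in the cluster of $s$, and in-degree $1/3$ and out-degree 1 in the other cluster. Hence (1a)–(1e) and (1g) hold.

At $s$ and at each non-destination $i$, select the most expensive leaving arc of this orientation. Give it the $\pi^s$-value 1 and $\mathrm{in}_i(X^s)$, respectively, and let $\pi^s$ be zero elsewhere. These values are at least $1/3$, and no selected arc enters $s$, so (1f), (1h) and (1i) hold. Each of the four sources contributes at most $1+3\cdot\frac23+3\cdot\frac13=4$ to the objective. Thus $z(\mathrm{LP}(\mathcal X_2))\le16$.

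In a feasible solution to $\mathrm{LP}(\mathcal F_1)$, one unit of flow goes from $s_0$ to a destination in the other cluster. By (2a), one of the 25 arcs $(i,j)$ entering that cluster has $g_{ij}\ge1/25$. Constraint (2g) for $s_0$ then places a total $\pi^{s_0}$-value of at least $1/25$ on arcs of cost at least $M$. Thus $z(\mathrm{LP}(\mathcal F_1))\ge M/25$. The other two inequalities hold because $\mathcal X_2$ and $\mathcal F_2$ only add constraints. □

*Remark 2* For $M>400$, the inequality in Proposition 1 is strict in this instance, for both values of $m$.

## 6 Conclusion and Future Work

For $m=1,2$, the flow relaxation $\mathrm{LP}(\mathcal F_m)$ is stronger than $\mathrm{LP}(\mathcal X_m)$ because it makes all sources agree on the in-degree of each non-destination. Once this property is isolated, the comparison follows from taking a minimal point and examining one edge at a time.

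By Proposition 2, the flow bound can be obtained by adding $(|D|-1)\,|V\setminus D|$ equations to $\mathrm{LP}(\mathcal X_m)$. Experiments could show whether it is computed faster in this form. Another natural step is to apply the minimal point argument to the relation between $\mathcal F_3$ and $\mathcal X_3$ conjectured by Ivanova and Haugland (2019).
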